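# Finitely Many Early Samples Can Decide the Convergence Rate of $l^q$-Coefficient Regularized Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** When the marginal distributions of the samples converge exponentially fast, the known error bounds for $l^q$-coefficient regularized regression, $1\le q\le2$, depend on the drift only through their constants. We ask whether the algorithm itself forgets its first samples. For every $q<2$ it need not: with a Matérn kernel, independent samples and a constant regression function, the exponent of the best attainable learning rate can be a nondegenerate random variable, decided by finitely many early inputs. For Matérn kernels on an interval we compute this exponent, up to the minimax level, for every smooth target and every exponentially convergent drift. One extra sample can raise it or lower it. For general kernels and targets in the reproducing kernel Hilbert space, we show that the drift moves the estimator by $O(m^{-2(q-1)/q}\log m)$ in squared norm, and that this exponent is sharp for $q<2$. Hence only $q=2$ always forgets at an essentially parametric rate.

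**INDEX TERMS** Boundary effect, coefficient-based regularized regression, drift error, learning rate, zero-one law.

## I. INTRODUCTION

A regression algorithm must recover the mean output at each input from finitely many observations. We study one such algorithm when the law of the inputs changes over time and settles quickly. The setting is the following.

Let $X$ be a compact metric space and $Y=[-M,M]$. Let $\rho$ be a probability measure on $X\times Y$ with marginal $\rho_X$, conditional distributions $\rho(\cdot|x)$, $x\in X$, and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. For a sample $z=\{(x_i,y_i)\}_{i=1}^m$, $1\le q\le2$ and $\eta>0$, the algorithm returns $f_{z,\eta}=\sum_i\alpha_i^zK_{x_i}$, where

$$\alpha^z\in\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{l=1}^m\Big(\sum_{i=1}^m\alpha_iK(x_i,x_l)-y_l\Big)^2+\eta\sum_{i=1}^m|\alpha_i|^q\Big\}.\tag{1}$$

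The function $f_{z,\eta}$ is unique, because its values at the inputs are. With $\pi_M$ the truncation to $[-M,M]$, its error is

$$E_m(\eta)=\|\pi_M(f_{z,\eta})-f_\rho\|_{\rho_X}^2 .$$

Upper bounds for i.i.d. samples can be found in [1]–[4]. Smale and Zhou [5] introduced the following model of non-identical sampling, which was applied to least squares schemes in [6], [7].

*Definition 1:* Marginals $\rho_X^{(i)}$ converge exponentially to $\rho_X$ if, for some $0<s\le1$ and $0<\zeta<1$,

$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C\zeta^i,\qquad i\ge1,\tag{2}$$

where $C^s(X)$ is the Hölder space of order $s$.

Guo, Ye and Cai [8] bounded the error of (1) for all $1\le q\le2$ under (2) and a $\beta$-mixing condition. We assume throughout that the samples are independent, with $x_i\sim\rho_X^{(i)}$ and $y_i\sim\rho(\cdot|x_i)$, and that (2) holds. This is a special case of their sampling model.

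*Definition 2:* The learning exponent of a sample sequence is

$$\theta=\liminf_{m\to\infty}\frac{-\log\inf_{\eta>0}E_m(\eta)}{\log m}.$$

For i.i.d. samples, $\theta$ is almost surely constant by the Hewitt–Savage zero-one law. Under (2) the total drift is finite, and the exponent in the bound of [8] does not depend on it. It is natural to ask whether $\theta$ is still determined by $K$, $q$ and $\rho$. The next example will show that it is not.

*Example 3:* Let $X=[-1,2]$. Let $\rho_X^{(i)}$ be uniform on $[-2^{-i},1+2^{-i}]$ and $\rho_X$ uniform on $[0,1]$, so that (2) holds even in total variation. Let $M=1$ and let the outputs be fair coin tosses in $\{0,1\}$, so that $f_\rho\equiv1/2$. Put

$$\nu=\min\big\{\#\{i:x_i<0\},\ \#\{i:x_i>1\}\big\}.$$

Then $\nu$ is almost surely finite and takes each value $0,1,2,\dots$ with positive probability. For $q=1$ and the Matérn kernel of smoothness $5/2$, we shall prove that

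$$\theta=\tfrac{84}{95}\ \text{ if }\nu=0,\qquad\theta=\tfrac{108}{119}\ \text{ if }\nu=1,\qquad\theta\ge\tfrac{12}{13}\ \text{ if }\nu\ge2 .$$

The reason is that a sample enters (1) twice. Its weight in the loss is $1/m$, but its kernel section stays in the hypothesis space, where it may remove a boundary bias.

Boundary bias itself is classical for smoothing splines [9] and for kernel interpolation, see [10]. It can be reduced by relaxing the penalty near the boundary [11], by moving centres outside the domain [12], or by refining them near the boundary [13]. These works concern deliberate changes of a method. Exact learning curves are known for linear spectral algorithms with i.i.d. data [14]. Stability under a change of distribution is known for the penalty $\|f\|_K^2$, with constants depending on the regularization parameter [15], [16]. We know of no earlier result showing that the exponent of (1) depends on the early samples.

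Section II states the results and the error decomposition. Sections III–V estimate its three terms, and Section VI proves matching upper and lower bounds. Section VII treats general kernels, and Section VIII concludes.

## II. MAIN RESULTS AND ERROR DECOMPOSITION

Write $1/q+1/q'=1$ and $\partial=d/dx$. The exact results concern the following model.

*Interval Model:* Let $X=[-1,2]$ and let $\rho_X$ be uniform on $[0,1]$. Fix an integer $n\ge1$ and let $K(x,t)=G(x-t)$, where $\widehat G(\omega)=(1+\omega^2)^{-n}$. Assume that $f_\rho\in C^{2n}[0,1]$ and that the variance of $\rho(\cdot|x)$ is bounded away from zero on $[0,1]$. The marginals are arbitrary subject to (2).

This is the Matérn kernel of smoothness $n-1/2$. The function $G$ is Lipschitz, has integral one, and is the fundamental solution of $\mathcal L=(1-\partial^2)^n$.

The *transient set* $\mathcal T=\{i:x_i\notin(0,1)\}$ is almost surely finite by Lemma 9 below. For $a\in\mathbb R^{\mathcal T}$ put $T_a=\sum_{i\in\mathcal T}a_iK_{x_i}$. For $0\le l<n$ define $\ell_l=(\ell_l^-,\ell_l^+)$, using derivatives from inside $[0,1]$, by

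$$\ell_l^-(F)=\partial^l\big[e^x(1-\partial)^nF\big](0),\qquad\ell_l^+(F)=\ell_l^-\big(F(1-\cdot)\big).$$

The function $(1-\partial)^nG$ equals $e^{-x}x^{n-1}/(n-1)!$ for $x>0$ and vanishes for $x<0$. Therefore

$$\ell_l^-(K_t)=0\quad(t>0),\qquad\ell_l^-(K_t)=\frac{e^t|t|^{n-1-l}}{(n-1-l)!}\quad(t<0),\tag{3}$$

and symmetrically for $\ell_l^+$.

*Definition 4:* For $0\le k\le n$ let

$$\mathcal A_k=\{a:\ell_l(T_a)=\ell_l(f_\rho)\text{ for all }l<k\},\qquad\Phi_k=\min_{a\in\mathcal A_k}\|a\|_q^q,$$

with $\min\emptyset=\infty$. Thus $0=\Phi_0\le\dots\le\Phi_n$. An index $k<n$ is a *jump* if $\Phi_k<\Phi_{k+1}$. The jump is *finite* or *infinite* according to the value of $\Phi_{k+1}$.

So $\Phi_k$ is the cost of repairing the first $k$ pairs of boundary conditions with the transient samples. Put

$$A_k=n+k+\tfrac12,\qquad B_k=n-k-\tfrac1q,\qquad\Gamma=A_k+B_k=2n+\tfrac12-\tfrac1q,$$

$$\sigma_k=\frac{4nA_k}{\Gamma},\qquad\sigma_*=\frac{4nq-2q+2}{3q-2}\le4n,\qquad\tilde\sigma_k=\sigma_*+\frac{\sigma_*-\sigma_k}{3(q-1)},$$

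with $\tilde\sigma_k=\infty$ when $q=1$.

*Theorem 5:* In the interval model, assign the number $\sigma_k$ to an infinite jump $k$ and the number $\max\{\sigma_k,\tilde\sigma_k\}$ to a finite jump $k$. Let $\sigma$ be the minimum of these numbers and $4n$. Almost surely, if $\sigma<4n$ then

$$\inf_{\eta>0}E_m(\eta)=m^{-\frac{\sigma}{1+\sigma}+o(1)},$$

and if $\sigma=4n$ then $\theta\ge4n/(4n+1)$.

The value $4n/(4n+1)$ is the minimax exponent for $C^{2n}[0,1]$, see [17].

*Corollary 6:* The following statements hold for the Matérn kernel above.

(i) In Example 3, almost surely $\sigma=\sigma_\nu$ whenever $\nu<n$ and $\sigma_\nu\le\sigma_*$.

(ii) In Example 3, $\sigma$ is nondegenerate if and only if $\sigma_0<\sigma_*$. In particular, $\theta$ is nondegenerate if $n\ge2$ and $q\le2-\frac3{n+2}$.

(iii) Let $q=3/2$ and $n=8$. Let $t_1\ne t_2$ lie in $[-1,0)$, and let $f_\rho$ be a nonzero multiple of $K_{t_1}$. If $t_1$ is the only transient input, then $\sigma=19.88\ldots$. If the transient inputs are $t_1$ and $t_2$, then $\sigma=19.2$.

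Theorem 5 comes from a description of the learning curve. Put $\lambda=\eta m^{1-q}$ and suppose $\lambda<1$. For $W>0$ and $k<n$ define

$$b(W)=\big(\lambda^{1/q}W^{1/2-1/q}\big)^{1/\Gamma},\qquad\omega_k(W)=W^{1/2}b(W)^{A_k}.$$

Then $\omega_k(W)$ is a multiple of $W^{\gamma_k}$ for some $\gamma_k\in[1/q',1/2]$. Its positive fixed point is

$$D_k=\lambda^{2A_k/(2A_k+qB_k)}.$$

For $q>1$, let $\widetilde D_k=\eta(\eta/D_k)^{1/\gamma_k-1}$, which solves $\omega_k(W)=\eta$. For $q=1$, let $\widetilde D_k=0$. Set $U_k=D_k$ at an infinite jump and $U_k=\min\{D_k,\widetilde D_k\}$ at a finite jump. Finally, put

$$V=\min\big\{1,(\lambda m^{2nq})^{-1/(q\Gamma)}\big\},\qquad U=\max\Big\{\lambda,\ V,\ \max_{k\text{ a jump}}U_k\Big\}.$$

*Theorem 7:* In the interval model, almost surely, for every $\epsilon>0$, all large $m$ and all $0<\lambda<1$,

$$E_m(\eta)\le m^\epsilon U,\qquad\text{and}\qquad E_m(\eta)\ge m^{-\epsilon}U\ \text{ whenever }U>\lambda .$$

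For general $X$ and $K$ we use the kernel condition, the Lipschitz condition and the capacity assumption of [8], the last in its usual logarithmic form:

$$\|K_x-K_t\|_K+\|\rho(\cdot|x)-\rho(\cdot|t)\|_{(C^s(Y))^*}\le Cd(x,t)^s,\qquad\log\mathcal N_2(r)\le Cr^{-p}.\tag{4}$$

Here $0<p<2$, and $\mathcal N_2(r)$ is the supremum, over all finite samples, of the empirical $l^2$ covering number of the unit ball of $\mathcal H_K$ at radius $r$.

*Theorem 8:* Let $1<q\le2$ and $f_\rho\in\mathcal H_K$, and assume (4). The sample $z$ can be coupled with an i.i.d. sample $\bar z$ from $\rho$ so that, almost surely,

$$\sup_\eta\|f_{z,\eta}-f_{\bar z,\eta}\|_{\rho_X}^2=O\big(m^{-2/q'}\log m\big).$$

The supremum is over $\eta=m^{q-1}\tau^{1+q/2}$ with $m^{-2/(2+p)}\log m\le\tau\le1$. For each $1\le q<2$, the statement becomes false if $2/q'$ is replaced by any larger number.

From here to the end of Section VI we work in the interval model. Statements hold almost surely for all large $m$, uniformly in $\eta$. The number $\epsilon>0$ is fixed and arbitrarily small. Constants $c,C>0$ may depend on $\epsilon$ and on the realization, but not on $m$ or $\eta$.

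With sums over $i\le m$, $i\notin\mathcal T$, write

$$\langle F,H\rangle_z=\frac1m\sum F(x_i)H(x_i),\qquad f_\alpha=\sum\alpha_iK_{x_i},\qquad\|\alpha\|_*=m^{1/q'}\|\alpha\|_q .$$

Then $\|\alpha\|_1\le\|\alpha\|_*$ and $\eta\|\alpha\|_q^q=\lambda\|\alpha\|_*^q$. Let $\xi_i=y_i-f_\rho(x_i)$, and write

$$f_{z,\eta}=f_{\hat\alpha}+T_{\hat a},\qquad u=f_{z,\eta}-f_\rho,\qquad R=1+\|\hat\alpha\|_*,\qquad\delta_k=\max_{l\le k}|\ell_l(u)|.$$

By (3), $\ell_l(u)=\ell_l(T_{\hat a}-f_\rho)$. Linear algebra therefore gives

$$\delta_k\ge c\ \text{ if }\mathcal A_{k+1}=\emptyset,\qquad\operatorname{dist}(\hat a,\mathcal A_{k+1})\le C\delta_k\ \text{ otherwise}.\tag{5}$$

Let $b=b(U)$. The definitions give

$$m^{-\frac{4n}{4n+1}}\le U\le1,\qquad b^\Gamma\le U^{1/2},\qquad\lambda^{1/q}U^{1/q'}=U^{1/2}b^\Gamma,\tag{6}$$

$$b^\Gamma(mU)^{2n}=(U/V)^\Gamma\ \text{ if }V<1,\qquad b^\Gamma(mU)^{2n}\le1\ \text{ if }V=1.\tag{7}$$

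Define

$$Q(\alpha,a)=\|f_\alpha+T_a-f_\rho\|_z^2+\lambda\|\alpha\|_*^q+\frac1m\sum_{i\in\mathcal T}\big(y_i-f_\alpha(x_i)-T_a(x_i)\big)^2,$$

and put $Q=Q(\hat\alpha,\hat a)$. By (6),

$$U^{1/2}b^\Gamma R\le U+U^{1/q'}Q^{1/q}.\tag{8}$$

Let $j$ be the first jump with $U_j=D_j$, or $j=n$ if there is none. Then $\Phi_j<\infty$, and we let $a^*$ attain it. For any $f^*=f_{\alpha^*}+T_{a^*}$, minimality in (1) yields

$$Q\le\mathcal H+\mathcal P+\mathcal S,\tag{9}$$

where

$$\mathcal H=Q(\alpha^*,a^*),\qquad\mathcal P=\eta\big(\Phi_j-\|\hat a\|_q^q\big),\qquad\mathcal S=2\langle\xi,f_{z,\eta}-f^*\rangle_z .$$

We call these the approximation and hypothesis error, the drift error and the sample error.

## III. ESTIMATES FOR THE APPROXIMATION AND HYPOTHESIS ERROR

We first describe the inputs. By *cells of length $h$* we mean the intervals of the uniform partition of $[0,1]$, where $1/h$ is an integer.

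*Lemma 9:* The set $\mathcal T$ is finite. Every interval $J\subset[0,1]$ with $|J|\ge m^{\epsilon-1}$ contains between $m|J|/2$ and $2m|J|$ of the non-transient inputs. At most $Cm^{1-\epsilon}$ inputs lie within $m^{-1-\epsilon}$ of an earlier input.

*Proof:* Kantorovich duality for the metric $d^s$ and (2) give independent pairs $(x_i,\bar x_i)$ with $\bar x_i\sim\rho_X$ and

$$\mathbb E\,d(x_i,\bar x_i)^s\le C\zeta^i.\tag{10}$$

By the Borel–Cantelli lemma, $|x_i-\bar x_i|\le\zeta^{i/(2s)}<\min\{\bar x_i,1-\bar x_i\}$ for all large $i$. So $\mathcal T$ is finite, and $|x_i-\bar x_i|\le m^{-2}$ for all but $O(\log m)$ indices.

By Chernoff's bound, each cell of length $1/\lceil m^{1-\epsilon/2}\rceil$ contains $1+o(1)$ times its expected number of the $\bar x_i$. This gives the second claim. The number of $\bar x_i$ within $3m^{-1-\epsilon}$ of an earlier one is dominated by a binomial variable with mean $6m^{1-\epsilon}$. This gives the third. ∎

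Put $h_m=m^{-1/(2n+1)}$ and $I_h=[0,h]\cup[1-h,1]$.

*Lemma 10:* Let $0\le k\le n$ and $h_m\le h\le1$. On the space of $F\in C^{2n}[0,1]$ with $\ell_l(F)=0$ for $l<k$, there is a linear map $F\mapsto\beta$, determined by the inputs, such that for $\|F\|_{C^{2n}}\le1$,

$$|F-f_\beta|\le Ch^{n+k}\mathbf 1_{I_h}+Cm^{-1/2}\ \text{ on }[0,1],\qquad\sup_X|f_\beta|\le C,\qquad\|\beta\|_*\le C(1+h^{-B_k}).$$

*Proof:* Let $F_-\in\ker(1-\partial)^n$ have the same derivatives of order below $n$ as $F$ at $0$. Define $F_+\in\ker(1+\partial)^n$ in the same way at $1$. The conditions $\ell_l^-(F)=0$ show inductively that all derivatives of $F-F_-$ of order below $n+k$ vanish at $0$. Hence

$$|\partial^l(F-F_-)|\le Ch^{n+k-l}\quad\text{on }[0,h],\qquad l\le2n .$$

The same holds for $F-F_+$ near $1$.

Take a smooth $\chi$ equal to $1$ on $[0,1/6]$ and to $0$ on $[1/3,\infty)$. On $[0,1]$ put

$$\phi=F-\chi\Big(\frac xh\Big)(F-F_-)-\chi\Big(\frac{1-x}h\Big)(F-F_+).$$

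Extend $\phi$ by $F_-$ to the left and by $F_+$ to the right. Then $\phi\in C^{2n}(\mathbb R)$ decays exponentially, $|\phi|\le C$, and $g=\mathcal L\phi$ is supported in $[0,1]$. Thus $\phi=G*g$. On $[0,1]$ we have

$$|\phi-F|\le Ch^{n+k}\mathbf 1_{I_h},\qquad|g|\le C+Ch^{k-n}\mathbf 1_{I_h}.$$

In particular, $\|g\|_{L^q}\le C(1+h^{-B_k})$ and $\|g\|_{L^1}\le Ch^{1-n}$.

Use cells $J$ of length comparable to $m^{\epsilon-1}$, and divide $\int_Jg$ equally among the inputs in $J$. This defines $\beta$. Lemma 9 and Hölder's inequality give $\|\beta\|_*\le C\|g\|_{L^q}$. Since $G$ is Lipschitz,

$$\sup_X|f_\beta-\phi|\le Cm^{\epsilon-1}h_m^{1-n}\le Cm^{-1/2}.\qquad∎$$

*Proposition 11:* One can choose $\alpha^*$ so that $\mathcal H\le CU$.

*Proof:* Apply Lemma 10 to $f_\rho-T_{a^*}$ with $k=j$. By Lemma 9,

$$\mathcal H\le C\big(h^{2A_j}+m^{-1}+\lambda+\lambda h^{-qB_j}\big).$$

If $j=n$, take $h=h_m$ and note that $B_n<0$. If $j<n$, take $h=\max\{h_m,D_j^{1/(2A_j)}\}$, which gives $\mathcal H\le C(D_j+m^{-1}+\lambda)$. In both cases (6) finishes the proof. ∎

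## IV. ESTIMATES FOR THE DRIFT ERROR

Call $F\in C[0,1]$ *admissible* if $\mathcal LF$ is a finite measure on $(0,1)$. Let $\psi\in\ker\mathcal L$ satisfy $\psi^{(l)}(0)=0$ for $l<2n-1$ and $\psi^{(2n-1)}(0)=(-1)^n$. On an interval $J\subset[0,1]$ with left endpoint $x_0$ and length $h$, an admissible function has the form

$$F(x)=v(x)+\int_{(x_0,x)}\psi(x-t)\,d(\mathcal LF)(t),\qquad v\in\ker\mathcal L.\tag{11}$$

So $|F-v|\le Cr_J$ on $J$, where $r_J=h^{2n-1}|\mathcal LF|(\operatorname{int}J)$. From now on $r_J$ refers to $F=u$, and $\|u\|_\infty$ is taken over $[0,1]$.

*Lemma 12:* The following hold for every $\eta>0$.

(i) There is $C_0$ such that, if $C_0r_J\le\Lambda\le\sup_J|u|$, then $|u|\ge\Lambda/2$ on a subinterval of $J$ of length $ch$.

(ii) If $m^{\epsilon-1}\le h\le1$, then

$$\sup_J|u|^2\le\frac C{mh}\sum_{x_i\in J}u(x_i)^2+Cr_J^2,\qquad r_J\le Ch^{\Gamma-1/2}R .$$

(iii) If $m^{\epsilon-1}\le h\le1$ and $k<n$, then

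$$\delta_k\le Ch^{-A_k}\min\big\{\|u\|_z,\ h^{1/2}\|u\|_\infty\big\}+Ch^{B_k}R .$$

*Proof:* Rescaling $J$ to $[0,1]$ turns $\mathcal Lv=0$ into $(h^2-\partial^2)^nv=0$. The solutions depend continuously on their initial data and on $h\in[0,1]$. By compactness,

$$h^l\sup_J|v^{(l)}|\le C\sup_J|v|,\qquad l\le2n.\tag{12}$$

Choose $C_0$ so that $|u-v|\le\Lambda/8$. By (12), $|v|\ge5\Lambda/8$ on a subinterval of length $ch$. This proves (i).

The first bound in (ii) follows from (i) with $\Lambda=\sup_J|u|$ and Lemma 9. The second follows from

$$|\mathcal Lu|(\operatorname{int}J)\le\sum_{x_i\in J}|\hat\alpha_i|+Ch\le Ch^{1/q'}R .$$

For (iii), take $J=[0,h]$. Near $0$ the measure $\mathcal Lu$ has a bounded density, so $\ell_l^-(u)=\ell_l^-(v)$. By (12), its modulus is at most $Ch^{-n-l}(\sup_J|u|+r_J)$. Now use (ii), and argue symmetrically at $1$. ∎

*Proposition 13:* We have $\mathcal P\le Q/4+CU$.

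*Proof:* This is clear if $\Phi_j=0$ or $\eta\le U$. Otherwise $q>1$, since $\eta=\lambda$ when $q=1$, and there is a last jump $k<j$. It satisfies $\Phi_{k+1}=\Phi_j$ and $U_k=\widetilde D_k$. Hence

$$U<\eta\le\omega_k(U)=U^{1/2}b^{A_k},$$

and in particular $b\ge h_m$.

We may assume $\|\hat a\|_q^q\le\Phi_j$. The function $\|\cdot\|_q^q$ is Lipschitz on bounded sets, so (5) gives $\mathcal P\le C\eta\delta_k$. Lemma 12(iii) with $h=b$ and (8) now give

$$\mathcal P\le CU^{1/2}\big(\|u\|_z+b^\Gamma R\big)\le C\big(U^{1/2}Q^{1/2}+U+U^{1/q'}Q^{1/q}\big).$$

Young's inequality completes the proof. ∎

## V. ESTIMATES FOR THE SAMPLE ERROR

Given the inputs, the $\xi_i$ are independent, centred and bounded. Suppose that for each $m$ we have polynomially many vectors $v$ determined by the inputs. Hoeffding's inequality and the Borel–Cantelli lemma show that all of them satisfy

$$|\langle\xi,v\rangle_z|\le C\sqrt{\log m/m}\,\|v\|_z.\tag{13}$$

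The next proof projects out a low-dimensional space before applying (13). This device is used for the lasso in [18].

*Lemma 14:* For all cell lengths $h\ge m^{\epsilon-1}$ and all admissible $F$,

$$|\langle\xi,F\rangle_z|\le C\sqrt{\frac{\log m}{mh}}\,\Big(\|F\|_z+h^{2n}|\mathcal LF|\big((0,1)\big)\Big).$$

*Proof:* Let $\Pi$ be the $\langle\cdot,\cdot\rangle_z$-orthogonal projection onto the functions that belong to $\ker\mathcal L$ on each cell. Its rank is at most $2n/h$. Applying (13) to an orthonormal basis gives $\|\Pi\xi\|_z^2\le C\log m/(mh)$.

For $t$ in the interior of a cell $J$, let $\psi_t(x)=\psi(x-t)\mathbf 1\{x\in J,\ x>t\}$. Then $\|\psi_t\|_z\le Ch^{2n-1/2}$, and $t\mapsto\psi_t$ is Lipschitz in the supremum norm on each cell. Applying (13) on a grid of mesh $m^{-2n}$ gives

$$\sup_t|\langle\xi,(I-\Pi)\psi_t\rangle_z|\le C\sqrt{\log m/m}\;h^{2n-1/2}.$$

By (11), $(I-\Pi)F=\int(I-\Pi)\psi_t\,d(\mathcal LF)(t)$, where the integral runs over the interiors of the cells. Add the bounds for $\Pi F$ and $(I-\Pi)F$. ∎

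*Proposition 15:* If $U\le m^{-3\epsilon}$, then $\mathcal S\le Q/4+m^{2\epsilon}U$.

*Proof:* Let $F=f_{z,\eta}-f^*$. Proposition 11 gives

$$\|F\|_z\le C(Q+U)^{1/2},\qquad|\mathcal LF|\big((0,1)\big)\le C\lambda^{-1/q}(Q+U)^{1/q}.$$

Take $h=1/\lceil m^{1+\epsilon}U\rceil$. By (7), $h^{2n}\le m^{-2n\epsilon}b^\Gamma$. Lemma 14 and (6) give

$$\mathcal S\le C\sqrt{\log m}\,\big\{m^{\epsilon/2}U^{1/2}(Q+U)^{1/2}+m^{-\epsilon}(Q+U)\big\}.$$

Apply Young's inequality. ∎

For the lower bound we need localized elements of the hypothesis space that correlate with the noise. We use averages of exponential B-splines, see [19].

*Lemma 16:* For each cell length $h\in[m^{\epsilon-1},m^{-\epsilon}]$ there are functions $\Psi_J$, one for each cell $J$, with the following properties.

(i) $\Psi_J$ vanishes outside the interior of $J$, and $|\Psi_J|\le C$.

(ii) For any choice of signs, $\sum_J\pm\Psi_J=f_\beta$ with $\|\beta\|_*\le Ch^{-2n}$.

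(iii) At least $c/h$ cells satisfy $|\langle\xi,\Psi_J\rangle_z|\ge c\sqrt{h/m}$.

*Proof:* Split $J$ into $4n+1$ equal parts, and pick inputs $t_0<\dots<t_{2n}$ from alternate parts. Under the rescaling of Lemma 12, $\ker(\partial\mathcal L)$ tends to the polynomials of degree at most $2n$ as $h\to0$. So for small $h$ it has a Lagrange basis $v_0,\dots,v_{2n}$ at these nodes. The constants $c_l=h\mathcal Lv_l$ are $O(h^{1-2n})$, and

$$\sum_lc_lv(t_l)=h\mathcal Lv\qquad\text{for }v\in\ker(\partial\mathcal L).$$

Hence $\Psi=\sum_lc_lK_{t_l}$ vanishes outside $(t_0,t_{2n})$, and $\int\Psi=\sum_lc_l=h$. Moreover $\Psi(x)=\sum_{t_l<x}c_l\psi(x-t_l)$. So $|\Psi|\le C$, and $\Psi$ has Lipschitz constant at most $C/h$.

By Lemma 9 there are at least $cmh$ disjoint tuples of nodes. Let $\Psi_J$ be the average of the corresponding functions. Its coefficients are $O(h^{-2n}/m)$, which proves (i) and (ii).

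The integral and the Lipschitz bound show that $\Psi_J\ge1/2$ on an interval of length $ch$. Given the inputs, the sums $\sum_i\xi_i\Psi_J(x_i)$ are therefore independent, with variances at least $cmh$ and fourth moments at most $C(mh)^2$. By the Paley–Zygmund inequality, each has modulus at least $c\sqrt{mh}$ with probability at least $c$. There are at least $m^\epsilon$ cells, so Hoeffding's inequality and the Borel–Cantelli lemma give (iii) for all $h$ at once. ∎

## VI. ESTIMATES FOR THE TOTAL ERROR

*Proof of Theorem 7:* We proceed in four steps.

*Step 1: the upper bound.* Comparison with the zero function in (1) gives $Q\le C$. If $U\le m^{-3\epsilon}$, then (9) and Propositions 11, 13 and 15 give $Q\le Cm^{2\epsilon}U$. Since $\epsilon$ is arbitrary, these bounds and (8) show that in all cases

$$Q\le m^{o(1)}U,\qquad R\le m^{o(1)}U^{1/2}b^{-\Gamma}.\tag{14}$$

Sum Lemma 12(ii) over cells of length $h\asymp m^{\epsilon-1}$. Using $|\pi_M(f_{z,\eta})-f_\rho|\le\min\{|u|,2M\}$ and $\min\{r_J^2,1\}\le r_J$, we get

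$$E_m(\eta)\le CQ+Ch^{2n}R .$$

If $V<1$, then (7) and (14) bound the last term by $m^{2n\epsilon+o(1)}U^{2n+1/2}$. If $V=1$, then $E_m(\eta)\le4M^2U$. This proves the upper bound.

*Step 2: tools for the lower bound.* The variance assumption gives $\max_{[0,1]}|f_\rho|<M$. Hence

$$|\pi_M(f_{z,\eta})-f_\rho|\ge\min\{|u|,c\}\quad\text{on }[0,1].\tag{15}$$

Let $\operatorname{Res}(F)=\frac1m\sum_{i=1}^m(y_i-f_{z,\eta}(x_i))F(x_i)$ and $\varphi(a)=\|a\|_q^q$. The optimality conditions for (1), together with Hölder's inequality, (6) and (14), give

$$|\operatorname{Res}(f_\beta)|\le\lambda^{1/q}Q^{1/q'}\|\beta\|_*\le m^{o(1)}U^{1/2}b^\Gamma\|\beta\|_*.\tag{16}$$

For $q>1$ they also give

$$2\operatorname{Res}(T_v)=\eta\,\nabla\varphi(\hat a)\cdot v,\qquad v\in\mathbb R^{\mathcal T}.\tag{17}$$

*Step 3: the case $U=V$.* Take $h=1/\lceil m^{1-\epsilon}U\rceil$ and $\Lambda=(mh)^{-1/2}\asymp m^{-\epsilon/2}U^{1/2}$. By (7), (16) and Lemma 16(ii),

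$$\sum_J|\langle\xi-u,\Psi_J\rangle_z|\le m^{o(1)-2n\epsilon}U^{1/2}=o(\Lambda).$$

By Lemma 16(iii), at least $c/h$ cells then satisfy $|\langle u,\Psi_J\rangle_z|\ge ch\Lambda$. Each of them contains an input $x_i$ with $|u(x_i)|\ge c\Lambda$. Choose $J'\subset J$ of length $m^{-4\epsilon}h$ with $x_i$ as an endpoint. We claim that $r_{J'}=o(\Lambda)$ for all but $o(1/h)$ of these cells.

If $V<1$, then (7) and (14) give $R\le m^{(2n+1/2)\epsilon+o(1)}\Lambda h^{-2n}$. So all but $o(1/h)$ cells satisfy

$$|\mathcal Lu|(\operatorname{int}J)\le m^{(2n+1)\epsilon}\Lambda h^{1-2n}.$$

For these cells, $r_{J'}\le m^{(5-6n)\epsilon}\Lambda$.

If $V=1$, then $|J'|\le m^{-1-3\epsilon}$. By Lemma 9, all but $o(1/h)$ of the intervals $J'$ have no input in their interior. For these, $r_{J'}\le C|J'|^{2n}=o(\Lambda)$.

The claim follows. Lemma 12(i) and (15) give $E_m(\eta)\ge cm^{-4\epsilon}\Lambda^2\ge cm^{-5\epsilon}U$.

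*Step 4: the case $U=U_k>\lambda$.* Here $B_k>0$, since otherwise $D_k=\lambda$. Also $U\le D_k$, so $b^{2A_k}\ge U$. In particular $b\ge\max\{U,h_m\}$. We claim that

$$\|u\|_\infty\ge\Lambda:=cm^{-2n\epsilon}(U/b)^{1/2}.\tag{18}$$

Fix a sufficiently small constant $\delta>0$, and suppose first that $\delta_k\ge\delta$. Use Lemma 12(iii) with $h=m^{-\epsilon}b$. By (14),

$$h^{B_k}R\le m^{o(1)-\epsilon B_k}U^{1/2}b^{-A_k}=o(1).$$

Thus $\|u\|_\infty\ge ch^{A_k-1/2}$, which gives (18).

Now suppose that $\delta_k<\delta$. By (5) the jump is finite. So $q>1$ and $\eta\ge\omega_k(U)$. Write $\hat a=a^1+d$ with $a^1\in\mathcal A_{k+1}$ and $\|d\|_q\le C\delta$, and let $a^0$ attain $\Phi_k$. We have $\|a^1\|_q^q\ge\Phi_{k+1}>\Phi_k=\|a^0\|_q^q$. For small $\delta$, convexity therefore gives

$$\nabla\varphi(\hat a)\cdot(a^1-a^0)\ge\varphi(a^1+d)-\varphi(a^0+d)\ge c\|a^1\|_q^q\ge c\|a^1-a^0\|_q .$$

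Let $v$ be the unit vector in the direction of $a^1-a^0$. Then $\ell_l(T_v)=0$ for $l<k$, and (17) gives $\operatorname{Res}(T_v)\ge c\eta$.

Next, $\|\hat a\|_q\ge c$ and $\eta\|\hat a\|_q^q\le M^2$, so $\lambda\le Cm^{1-q}$. Hence $b^\Gamma\le D_k^{1/2}\le m^{-c}$, with $c$ independent of $\epsilon$. For small $\epsilon$ we can thus choose $h\le1$, a power of $1/2$, with $m^\epsilon b\le h\le2m^\epsilon b$.

Apply Lemma 10 to $T_v$ with this $h$, and put $e=T_v-f_\beta$. The function $e$ depends linearly on $v$, which ranges over a fixed finite-dimensional space. Applying (13) to a basis of that space and to all dyadic $h\ge h_m$ gives $|\langle\xi,e\rangle_z|\le m^{o(1)-1/2}h^{A_k}$. We have

$$\operatorname{Res}(T_v)=\operatorname{Res}(f_\beta)+\langle\xi,e\rangle_z-\langle u,e\rangle_z+\frac1m\sum_{i\in\mathcal T}(y_i-f_{z,\eta}(x_i))e(x_i).$$

The last term is at most $C(Q/m)^{1/2}$. Lemmas 9 and 10 give

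$$|\langle u,e\rangle_z|\le Ch^{A_k+1/2}\|u\|_\infty+C(Q/m)^{1/2}.$$

With (14) and (16), we obtain

$$c\,\omega_k(U)\le m^{o(1)}\Big\{U^{1/2}b^\Gamma h^{-B_k}+m^{-1/2}h^{A_k}+(U/m)^{1/2}\Big\}+Ch^{A_k+1/2}\|u\|_\infty .$$

After division by $\omega_k(U)=U^{1/2}b^{A_k}$, the three terms in braces are at most

$$m^{-\epsilon B_k},\qquad Cm^{2n\epsilon}(mU)^{-1/2},\qquad(mU)^{-1/2}.$$

By (6), each tends to zero at a polynomial rate. This proves (18) in the second case as well.

Finally, take an interval $J$ of length $m^{-3n\epsilon}b$ containing a maximum point of $|u|$. Since $\Gamma-1/2\ge1$, Lemma 12(ii) and (14) give

$$r_J\le m^{o(1)-3n\epsilon}(U/b)^{1/2}=o(\Lambda).$$

As $\Lambda\le C$, Lemma 12(i) and (15) yield $E_m(\eta)\ge c|J|\Lambda^2\ge cm^{-7n\epsilon}U$. ∎

*Proof of Theorem 5:* For $t>0$ put

$$N=m^{1/(1+t)},\qquad W=N^{-t},\qquad\lambda_t=N^{-t(1-q/2)-2nq}.$$

At $\lambda=\lambda_t$ we have $V=W$, $\eta=N^{(q-1)(1+t)}\lambda_t$ and $\omega_k(W)=N^{-(t+\sigma_k)/2}$. Comparing exponents gives

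$$\lambda\le W\iff t\le4n,\qquad D_k\le W\iff t\le\sigma_k,\qquad\widetilde D_k\le W\iff t\le\tilde\sigma_k,$$

and equalities correspond to equalities. So $U=m^{-\sigma/(1+\sigma)}$ at $\lambda=\lambda_\sigma$. Theorem 7 gives the required upper bound on the error.

Now let $\sigma<4n$, and let $k$ be a jump at which $\sigma$ is attained. Then $B_k>0$, and $U_k=V>\lambda$ at $\lambda_\sigma$.

For $\lambda\le\lambda_\sigma$ we have $V\ge m^{-\sigma/(1+\sigma)}>\lambda$. For $\lambda_\sigma\le\lambda<1$, monotonicity gives $U_k\ge m^{-\sigma/(1+\sigma)}$. In this range $U_k>\lambda$ as well, because $D_k>\lambda$ and $\widetilde D_k/\lambda$ is nondecreasing. So Theorem 7 gives the lower bound for all $\lambda<1$.

If $\lambda\ge1$, comparison with the zero function gives $R\le C$. Either the jump is infinite, or $q>1$ and $\|\hat a\|_q^q\le M^2m^{1-q}\to0$. Since $0\notin\mathcal A_{k+1}$, (5) gives $\delta_k\ge c$ in both cases. Lemma 12(iii) with a small fixed $h$ gives $\|u\|_\infty\ge c$. Parts (i) and (ii) of that lemma, with (15), then give $E_m(\eta)\ge c$. ∎

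*Proof of Corollary 6:* In Example 3, $\ell_l^\pm(f_\rho)=1/2$ for all $l$. Let $\nu<n$. By (3), the equations defining $\mathcal A_\nu$ split into two Vandermonde systems, so $\Phi_\nu<\infty$.

On a side with exactly $\nu$ transient inputs, the first $\nu+1$ equations are solvable only if a determinant vanishes. This determinant is analytic in the inputs. It is not identically zero, because the vectors $(\ell_l^-(K_t))_{l\le\nu}$, $-1<t<0$, span $\mathbb R^{\nu+1}$. So $\nu$ is almost surely the infinite jump. If $\sigma_\nu\le\sigma_*$, then $\tilde\sigma_k>\sigma_*$ for all $k<\nu$. This proves (i).

The index $0$ is always a jump. If $\sigma_0\ge\sigma_*$, then $\sigma=\sigma_0$ for every realization. If $\sigma_0<\sigma_*$, then $\sigma=\sigma_0$ when $\nu=0$, while $\sigma\ge\min\{\tilde\sigma_0,\sigma_1,4n\}>\sigma_0$ when $\nu\ge1$. Expanding shows that $\sigma_0<\sigma_*$ is equivalent to

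$$2n+1-(n+2)q+\frac{(q-1)(2-q)}{4nq}>0 .$$

This proves (ii).

For (iii), write $f_\rho=a_1K_{t_1}$. With $t_1$ alone, $0$ is the only jump, it is finite, and $\sigma=\tilde\sigma_0=19.88\ldots$. With both inputs, $\mathcal A_2=\dots=\mathcal A_n=\{(a_1,0)\}$. The set $\mathcal A_1$ is a line through this point that is parallel to neither axis. Since $q>1$, it follows that $0<\Phi_1<\Phi_2$. So $1$ is a second finite jump, and $\sigma=\max\{\sigma_1,\tilde\sigma_1\}=19.2$. ∎

## VII. ESTIMATES FOR GENERAL KERNELS

We now work under the hypotheses of Theorem 8, with $\lambda=\tau^{1+q/2}$. In this section $\langle\cdot,\cdot\rangle_z$, $f_\alpha$ and $\|\alpha\|_*$ involve all $m$ samples. Let $L_z=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$ on $\mathcal H_K$. The two lemmas below apply equally to $z$ and to $\bar z$.

*Lemma 17:* For all $F\in\mathcal H_K$, all $\alpha$, and all $\tau$ in the range of Theorem 8,

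$$|\langle\xi,F\rangle_z|\le C\big(\tau^{1/2}\|F\|_z+\tau\|F\|_K\big),\qquad|\langle\xi,f_\alpha\rangle_z|\le C\big(\tau^{1/2}\|f_\alpha\|_z+\tau^{3/2}\|\alpha\|_1\big).$$

*Proof:* Let $\mu_l$ be the eigenvalues of $L_z$, in decreasing order, with $\mathcal H_K$-orthonormal eigenfunctions $e_l$. In the empirical norm, the unit ball of $\mathcal H_K$ contains an $l$-dimensional ball of radius $\mu_l^{1/2}$. Volume comparison and (4) give $\mu_l\le Cl^{-2/p}$. This holds for every finite sample.

Let $\tau_0=m^{-2/(2+p)}$ and $N=\lceil m\tau_0\rceil$. Select $N$ of the $K_{x_i}$ greedily, as in [20], each farthest in $\mathcal H_K$ from the span of those already chosen. The successive squared distances are nonincreasing. Their product is the Gram determinant, which is at most $\prod_{l\le N}CNl^{-2/p}$. So every $K_{x_i}$ has squared distance at most $CN^{1-2/p}\le Cm\tau_0^2$ from the final span.

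Let $\Pi$ be the empirical projection onto the span of the selected functions and $e_1,\dots,e_N$. Then $\|(I-\Pi)F\|_z^2\le\mu_{N+1}\|F\|_K^2$ for all $F$. Hence

$$\|(I-\Pi)K_{x_i}\|_z^2\le Cm\tau_0^3,\qquad\sum_{l>N}\|(I-\Pi)e_l\|_z^2\le\sum_{l>N}\mu_l\le Cm\tau_0^2 .$$

Apply (13) to these vectors and to an orthonormal basis of the range of $\Pi$. Both claims follow, since $\tau\ge\tau_0\log m$. ∎

*Lemma 18:* Let $f=f_{z,\eta}$ and $w=\frac1m\sum_i(y_i-f(x_i))K_{x_i}$. Then

$$\|f-f_\rho\|_z^2\le C\tau,\qquad\|f\|_K^2\le C\tau^{2/q'-1},\qquad\|w\|_K\le C\tau .$$

*Proof:* Put $\beta_i=m^{-1}[(L_z+\tau)^{-1}f_\rho](x_i)$, so that $f_\beta=L_z(L_z+\tau)^{-1}f_\rho$. Spectral calculus gives

$$\|\beta\|_*\le C\tau^{-1/2},\qquad\|f_\beta-f_\rho\|_z^2\le C\tau,\qquad\|f_\beta\|_K\le C .$$

Let $r=\tau^{1/2}\|\alpha^z\|_*$. Minimality in (1) and Lemma 17 give

$$\|f-f_\rho\|_z^2+\tau r^q\le C\big(\tau+\tau^{1/2}\|f-f_\rho\|_z+\tau r\big).$$

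Since $q>1$, this yields $r\le C$ and the first bound.

For $F=f-f_\beta$, Hölder's inequality and $\sup_X|F|\le C\|F\|_K$ give

$$\|F\|_K^2=\sum_i(\alpha_i^z-\beta_i)F(x_i)\le C\tau^{-1/2}\|F\|_z^{2/q'}\|F\|_K^{1-2/q'}.$$

So $\|F\|_K^{1+2/q'}\le C\tau^{1/q'-1/2}$. As $\tau\le1$, the second bound follows.

The optimality conditions read

$$2w(x_i)=q\lambda\operatorname{sgn}(\alpha_i^z)\,|m\alpha_i^z|^{q-1}.\tag{19}$$

Since $q'\ge2$, they imply $\|w\|_z\le\lambda\|\alpha^z\|_*^{q-1}\le C\tau^{3/2}$. Lemma 17 now gives

$$\|w\|_K^2=\langle\xi,w\rangle_z+\langle f_\rho-f,w\rangle_z\le C\tau^2+C\tau\|w\|_K,$$

which proves the third bound. ∎

*Proof of Theorem 8:* Couple the inputs as in (10), and couple $y_i$ and $\bar y_i$ through their conditional quantile functions. By (4), $\mathbb E|y_i-\bar y_i|\le C\zeta^i$. Hence, almost surely,

$$\sum_{i\ge1}\big(\|K_{x_i}-K_{\bar x_i}\|_K+|y_i-\bar y_i|\big)<\infty .$$

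Let $P$ and $\bar P$ denote the two empirical means. If $H$ has Lipschitz constant $L$ for the distance $\|K_x-K_{\bar x}\|_K+|y-\bar y|$, then $|(P-\bar P)H|\le CL/m$.

Bars will denote the objects built from $\bar z$. By (19), $f=\frac1m\sum_ig(x_i)K_{x_i}$, where

$$g=\operatorname{sgn}(w)\,\big|2w/(q\lambda)\big|^{q'-1}.$$

By Lemma 18, the supremum norms and Lipschitz constants of $g$ and $\bar g$ are at most $C(\tau/\lambda)^{q'-1}=C\tau^{-q'/2}$.

We compute one inner product in two ways. Since $g$ is an increasing function of $w$,

$$\langle f-\bar f,w-\bar w\rangle_K=P[(g-\bar g)(w-\bar w)]+(P-\bar P)[\bar g(w-\bar w)]\ge-\frac Cm\tau^{1-q'/2}.$$

By the definitions of $w$ and $\bar w$,

$$\langle f-\bar f,w-\bar w\rangle_K=-\|f-\bar f\|_{\bar z}^2+(P-\bar P)[(y-f)(f-\bar f)].$$

The last term is at most $Cm^{-1}\tau^{2/q'-1}\le Cm^{-2/q'}$, because $\tau\ge1/m$. In the same way,

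$$\|f-f_\rho\|_{\bar z}^2\le\|f-f_\rho\|_z^2+Cm^{-2/q'}.$$

Combining these estimates with Lemma 18 gives

$$\|f-\bar f\|_{\bar z}^2\le C\min\big\{\tau,\ m^{-1}\tau^{1-q'/2}\big\}+Cm^{-2/q'}\le Cm^{-2/q'}.$$

It remains to change the norm. Let $\kappa^2=\sup_xK(x,x)$, and let $L_K$ be the integral operator of $K$ and $\rho_X$, which we may assume nonzero. By [21, Lemma 3.6], if $t=9\kappa^2m^{-1}\log(m/\delta)\le\|L_K\|$, then with probability at least $1-\delta$,

$$\|F\|_{\rho_X}^2\le2\|F\|_{\bar z}^2+2t\|F\|_K^2\qquad\text{for all }F\in\mathcal H_K .$$

Take $\delta=m^{-2}$ and $F=f-\bar f$. Since $\|F\|_K^2\le Cm^{1-2/q'}$, the stated bound follows.

For sharpness, let $1\le q<2$ and $\tau=m^{-2/q'-\epsilon}$, where $2/q'+\epsilon<1$. Use Example 3 with the kernel of the interval model. Then $\mathcal H_K$ is the Sobolev space $H^n[-1,2]$, so $f_\rho\in\mathcal H_K$ and (4) holds with $p=1/n$ and $s=1/2$. We have

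$$\eta=m^{-q\epsilon/2}\tau,\qquad D_0=\tau^{1+1/(2n)},\qquad V=m^{-1+O(1/n)}.$$

For large $n$, the value $\tau$ lies in the permitted range, and $D_0$ exceeds each of $\lambda$, $V$, $\eta$ and $D_1$ by a power of $m$.

For an i.i.d. sample, $U=D_0$. For the drifting sample, $U\le\max\{\lambda,V,\eta,D_1\}$ on the event $\nu\ge1$. On that event, Theorem 7 and the triangle inequality give, for every coupling,

$$\|f_{z,\eta}-f_{\bar z,\eta}\|_{\rho_X}^2\ge m^{-o(1)}\tau^{1+1/(2n)}.$$

Taking $\epsilon$ small and then $n$ large completes the proof. ∎

## VIII. CONCLUSIONS

Exponential convergence of the marginals does not make the algorithm (1) forget its first samples. For every $q<2$, finitely many of them can decide the learning exponent. In the interval model, Theorem 5 computes their effect from the finite-dimensional quantities $\Phi_k$. Under the hypotheses of Theorem 8, and within its parameter range, the drift cannot change a learning exponent below $2(q-1)/q$. For $q=2$ this covers every exponent below $1$.

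The effect can also be used deliberately. For $q=1$, any $n-1$ distinct points on each side of the interval give $\Phi_{n-1}<\infty$, and hence $\sigma=4n$. Their bounded labels may be arbitrary. These $2n-2$ extra samples therefore secure the minimax exponent for every target in $C^{2n}[0,1]$. Conversely, discarding an initial segment of the data can cost a power of $m$.

We have not determined $\theta$ when it exceeds $4n/(4n+1)$, and the exact formulas are one-dimensional. In higher dimensions there are infinitely many boundary conditions. It would be interesting to know how slowly the marginals must converge for the transient samples to repair them.
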